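\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Exact minimax exponents for nonparametric change point detection\\ and localization with arbitrary sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each time $t\le T$ we observe $n_t$ independent draws from an unknown distribution on the line. The distribution changes at times at least $\delta$ apart, by at least $\kappa$ in Kolmogorov--Smirnov distance. We characterize the minimax probability of miscounting the change points or misplacing one by more than $\epsilon$, for every sequence $(n_t)$ and all $\kappa,\delta,\epsilon$. It is governed by a sum of exponentials whose exponents are the values of two small convex programs. Our upper and lower bounds are non-asymptotic, and they evaluate this sum at jump sizes whose ratio is arbitrarily close to one. Earlier guarantees for this model required comparable sample sizes and matched the lower bounds only up to logarithmic or constant factors. For $n_t=n$ and small jumps, the phase transition occurs at $n\kappa^2\delta=4\log(T/\delta)$. We also obtain its exact position for jumps of fixed size, and the exact localization error above it. A second procedure reaches the transition without knowing $\kappa$ or $\delta$.
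\end{abstract}

\section{Introduction}

Change point analysis asks when the mechanism behind a sequence of observations has changed, a question that goes back at least to \citet{Page}. For changes in a univariate mean the minimax rates are now known \citep{WYR,ChoKirch,VFLR}, and under Gaussian noise so are several optimal constants \citep{JW,DW}.

Less is known when the distributions are unrestricted. \citet{Carlstein} and \citet{Dumbgen} treated one change, and \citet{Zou} treated several. \citet{MYWR}, henceforth MYWR, studied the model considered here, in which a sample of size $n_t$ arrives at time $t$ and changes are measured in Kolmogorov--Smirnov (KS) distance. Write $N=\sum_t n_t$. Their main result, Theorem~2, assumes $n_{\min}\asymp n_{\max}\asymp n$ and $n\kappa^2\delta\gtrsim\log N$. It shows that a form of wild binary segmentation, supplied with the order of $\delta$, finds the number of changes and locates a jump of size $\kappa_k$ to within
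\begin{equation}\label{eq:mywr}
C\kappa_k^{-2}\,n_{\max}^{9}\,n_{\min}^{-10}\,\log N .
\end{equation}
Their lower bounds are smaller than this condition and this error by a factor $\log N$. For $n_t=1$, the logarithms were later refined by \citet{PCV} and \citet{AF}.

In this paper we place no restriction on the sample sizes, and we determine the exact error exponents separately for each sequence $(n_t)$. Section~\ref{sec:comp} compares the results with earlier work.

\subsection*{Problem formulation}

\begin{assumption}[Model]\label{as:model}
The sizes $n_1,\dots,n_T\ge0$ are given, with $N=\sum_tn_t\geq1$. The real variables $Y_{t,i}$, $t\le T$, $i\le n_t$, are independent, and $Y_{t,i}$ has distribution function $F_t$. The change points $\eta_1<\dots<\eta_K$, $K\ge0$, are the times $t$ with $F_t\ne F_{t+1}$. The jump sizes are $\kappa_k=\|F_{\eta_k}-F_{\eta_k+1}\|$, where $\|\cdot\|$ is the supremum norm.
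\end{assumption}

Let $0<\kappa\le1$, and let $1\le\delta\le T/2$ be an integer. A set $A\subset\{1,\dots,T-1\}$ is \emph{$\delta$-spaced} if consecutive elements of $\{0\}\cup A\cup\{T\}$ differ by at least $\delta$. Let $\mathcal P(\kappa,\delta)$ be the class of models with $\delta$-spaced change points and all $\kappa_k\ge\kappa$. For $\epsilon\in\{0,1,\dots,\infty\}$ we study
\[
R_\epsilon=\inf_{\widehat K,\,\hat\eta}\ \sup_{\mathcal P(\kappa,\delta)}\PP\Bigl\{\widehat K\ne K\ \text{ or }\ \max_k|\hat\eta_k-\eta_k|>\epsilon\Bigr\}.
\]
Thus $R_\infty$ concerns only the number of change points.

We write $n(s,t]=\sum_{s<u\le t}n_u$, and $\widehat F_{(s,t]}$ for the empirical distribution function of these observations (a fixed distribution function if there are none). Relative entropy is $\KL$, and $\kl(q,p)$ is its value for two Bernoulli laws. We put $w(v,v')=vv'/(v+v')$, with $w(0,0)=0$, and $0\cdot\infty=0$. Throughout, $\gamma\in(0,1/4]$ is an arbitrarily small tolerance.

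\subsection*{Summary of results}

In Definition~\ref{def:exp} we attach an exponent $E(t)$ to each time $t$. It depends on the sample sizes only through those near $t$. The difficulty of the problem is described by
\begin{equation}\label{eq:Z}
Z(\kappa,\delta,\epsilon)=\max_{A\ \delta\text{-spaced}}\ \sum_{t\in A}e^{-E(t)} .
\end{equation}
\begin{itemize}
\item For all sample sizes, all $\delta$ and $\epsilon$, and all $\kappa\le1/(1+\gamma)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:main}
1-\bigl\{1+c_\gamma Z((1+\gamma)\kappa,\delta,\epsilon)\bigr\}^{-1/2}\ \le\ R_\epsilon\ \le\ C_\gamma\, Z((1-\gamma)\kappa,\delta,\epsilon),
\end{equation}
with constants depending only on $\gamma$. This covers both vanishing jumps and jumps of fixed size.
\item For $n_t=n$, we find the exact phase transition and the exact localization error (Corollary~\ref{cor:equal}). Well above the transition, the error is $\log(T/\delta)/\{-n\log(1-\kappa^2)\}$.
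\item With unequal sizes, the logarithm in the phase transition can disappear, and the localization error can be determined by neither the smallest nor the average size (Corollary~\ref{cor:unequal}).
\item A procedure that knows neither $\kappa$ nor $\delta$ reaches the transition at the price of an iterated logarithm, which is negligible for equal sizes when $T/\delta\to\infty$. It also yields the guarantee \eqref{eq:mywr}, without any power of $n_{\max}/n_{\min}$ (Theorem~\ref{thm:adapt}).
\end{itemize}

Two competing segmentations can interlace in many ways. The main step of our analysis shows that no interlacing is harder to resolve than deleting one change point or moving one change point.

\subsection*{Outline}

Section~\ref{sec:method} defines the exponents and the estimator. Section~\ref{sec:theory} contains the bounds, their consequences, comparisons and the choice of tuning parameters. The proofs are in the appendices.

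\section{Methodology}\label{sec:method}

Change points can occur only in $\mathcal T=\{\delta,\dots,T-\delta\}$. For $t\in\mathcal T$, let $\ell(t)=t-\delta$ if $t\ge2\delta$ and $\ell(t)=0$ otherwise. Let $r(t)=t+\delta$ if $t\le T-2\delta$ and $r(t)=T$ otherwise. A $\delta$-spaced set containing $t$ has no other point in $(\ell(t),r(t))$. The numbers of observations guaranteed on the two sides of a change at $t$ are therefore
\[
N_t^-=n(\ell(t),t],\qquad N_t^+=n(t,r(t)].
\]

\begin{definition}[Local exponents]\label{def:exp}
For $v,m,v'\ge0$, the \emph{deletion exponent} is
\[
\Gamma_\kappa(v,v')=\min\max\bigl\{v\,\kl(q,f)+v'\kl(q',g),\ \ v\,\kl(q,h)+v'\kl(q',h)\bigr\},
\]
where the minimum is over $q,q',f,g,h\in[0,1]$ with $g-f\ge\kappa$. The \emph{shift exponent} is
\begin{align*}
\Lambda_\kappa(v,m,v')=\min\max\bigl\{&v\,\kl(q,f)+m\,\KL(Q,G)+v'\kl(q',g_2),\\
&v\,\kl(q,h_1)+m\,\KL(Q,H)+v'\kl(q',f')\bigr\}.
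\end{align*}
Here the minimum is over $q,q',f,f'\in[0,1]$ and laws $Q,G,H$ on $\{0,1\}^2$ such that $g_1-f\ge\kappa$ and $f'-h_2\ge\kappa$, where $g_i$ and $h_i$ are the means of coordinate $i$ under $G$ and $H$. For $t\in\mathcal T$, set
\[
E(t)=E_{\kappa,\delta,\epsilon}(t)=\min\Bigl\{\Gamma_\kappa(N_t^-,N_t^+),\ \min_{u\in\mathcal T:\ 2\epsilon<u-t<\delta}\Lambda_\kappa\bigl(N_t^-,\,n(t,u],\,N_u^+\bigr)\Bigr\},
\]
an empty minimum being infinite.
\end{definition}

The first exponent measures how hard it is to tell a change at $t$ from no change. The second measures how hard it is to tell a change at $t$ from a change at $u$. It involves two binary coordinates because the two hypotheses may attain their KS distances at different points. Both programs are convex, and their minima are attained. Both values are nondecreasing in every argument, convex in $\kappa$, and homogeneous of degree one in the sizes. Moreover, $\Gamma_\kappa$ is symmetric.

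Our estimator tests candidate sets of change points on short runs of adjacent intervals. Given $(\kappa,\delta,\epsilon)$, put $\kappa'=(1-\gamma)\kappa$, $\sigma=\gamma\kappa/64$, and
\begin{equation}\label{eq:budget}
x_j=(1+\gamma/2)\min\bigl\{E_{\kappa',\delta,\epsilon}(t):t\in\mathcal T,\ |t-j\delta|<4\delta\bigr\},\qquad 1\le j\le\lfloor T/\delta\rfloor-1 .
\end{equation}

\begin{definition}[Chains and acceptance]\label{def:chain}
Let $B\subset\{1,\dots,T-1\}$. A \emph{$B$-chain at $j$} is a sequence of integer nodes $0\le t_0<\dots<t_p\le T$ with $p\le7$ and $t_0\le j\delta\le t_p$, such that every \emph{cell} $c_i=(t_{i-1},t_i]$
\begin{itemize}
\item has length less than $2\delta$ and no point of $B$ strictly between its endpoints, and
\item has either length at least $\delta$ or an endpoint in $B$.
\end{itemize}
A \emph{fit} consists of distribution functions $Q_i,G_i$, $i\le p$, with $\|Q_i-\widehat F_{c_i}\|\le\sigma$, and with $G_i=G_{i+1}$ at each interior node $t_i\notin B$. The fit is \emph{strong} if also $\|G_i-G_{i+1}\|\ge\kappa$ at each interior node $t_i\in B$. Its \emph{cost} is
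\[
\sum_{i=1}^p n(c_i)\min\bigl\{\KL(Q_i,G_i),\ 8\kappa^2/\gamma\bigr\}.
\]
The set $B$ is \emph{accepted} if, for all $j$, every $B$-chain at $j$ has a fit of cost at most $x_j$. It is \emph{strongly accepted} if it is $\delta$-spaced and these fits can be taken strong.
\end{definition}

\begin{algo}[Midrange of the strongly accepted sets]\label{alg:main}\mbox{}\\
\textbf{Input:} the data, $\kappa,\delta,\epsilon,\gamma$.
\begin{enumerate}
\item Form the family of strongly accepted sets. If it is empty, or its members differ in size, return the empty set.
\item Otherwise let $\widehat K$ be their common size. Let $b_k^-$ and $b_k^+$ be the least and greatest values taken by their $k$th elements.
\end{enumerate}
\textbf{Output:} $\hat\eta_k=\lfloor(b_k^-+b_k^+)/2\rfloor$, $k=1,\dots,\widehat K$.
\end{algo}

The algorithm reduces to polynomially many convex programs and a path search. Fix the truncated terms of the cost, the signs of the jumps, and the order of the points attaining them relative to the data and to each other. Then only the masses of $O(N)$ intervals matter, and minimizing the cost is a convex problem. A chain meets at most eight points of $B$, so the accepted sets are paths in an acyclic graph on bounded tuples of consecutive points. The degree of the polynomial is high, and we do not propose the algorithm for routine use.

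\section{Theory}\label{sec:theory}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
There is a constant $C_\gamma\geq1$, depending only on $\gamma$, such that for all sample sizes, all $\kappa,\delta,\epsilon$ and every model in $\mathcal P(\kappa,\delta)$, Algorithm~\ref{alg:main} satisfies
\[
\PP\Bigl\{\widehat K=K\ \text{ and }\ \max_k|\hat\eta_k-\eta_k|\le\epsilon\Bigr\}\ \ge\ 1-C_\gamma Z((1-\gamma)\kappa,\delta,\epsilon).
\]
\end{theorem}

There is no signal-to-noise assumption. The distributions may be continuous, discrete or mixed, and some time points may carry no data.

The proof, in Appendix~\ref{app:main}, has a probabilistic and a deterministic part. A large deviation bound, whose prefactor does not depend on the sample sizes, shows that the true set is strongly accepted. We then show that any two strongly accepted sets have equal size and lie within $2\epsilon$ of each other. If they did not, their fits could be combined into a feasible point for a program in Definition~\ref{def:exp} with a value below its minimum.

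\subsection{Phase transition and minimax optimality}\label{sec:phase}

Theorem~\ref{thm:upper} has a converse for every sequence of sample sizes.

\begin{theorem}\label{thm:lower}
There is a constant $c_\gamma>0$, depending only on $\gamma$, such that for all sample sizes, all $\delta,\epsilon$ and all $\kappa\le1/(1+\gamma)$,
\[
R_\epsilon\ge1-\bigl\{1+c_\gamma Z((1+\gamma)\kappa,\delta,\epsilon)\bigr\}^{-1/2}.
\]
\end{theorem}

To evaluate the exponents, define for $0<\kappa<1$
\[
\beta(\kappa)=\frac12\log\frac1{1-\kappa^2},\qquad \psi(\kappa)=2\,\kl\Bigl(q_\kappa,\frac12\Bigr),\qquad q_\kappa=\frac{-\log(1-\kappa)}{\log(1+\kappa)-\log(1-\kappa)}.
\]

\begin{lemma}\label{lem:exp}
Let $0<\kappa<1$ and $v+v'>0$. Then $\Gamma_\kappa(v,v)=v\psi(\kappa)$, and
\begin{align}
\tfrac12\kappa^2w(v,v')&\le\Gamma_\kappa(v,v')\le\frac{\kappa^2w(v,v')}{2(1-\kappa^2)},\label{eq:G}\\
\tfrac12\kappa^2w(m,v+v')&\le\Lambda_\kappa(v,m,v')\le\frac{\kappa^2w(m,v+v')}{2(1-4\kappa^2)},\label{eq:L1}\\
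m\beta(\kappa)-\frac{m^2\kappa^2}{2(v+v')(1-\kappa^2)}&\le\Lambda_\kappa(v,m,v')\le m\beta(\kappa),\label{eq:L2}
\end{align}
where the upper bound in \eqref{eq:L1} requires $\kappa<1/2$.
\end{lemma}

In the two corollaries, all parameters may depend on $T\to\infty$, and $\kappa$ is bounded away from one. We call $\epsilon^*$ the \emph{exact localization error} if $R_\epsilon\to0$ whenever $\liminf(\epsilon+\frac12)/\epsilon^*>1$, and $R_\epsilon\to1$ whenever $\limsup(\epsilon+\frac12)/\epsilon^*<1$.

\begin{corollary}[Equal sizes]\label{cor:equal}
Let $n_t=n$ and $L=\log(T/\delta)\to\infty$, and put $s=n\kappa^2\delta/L$.
\begin{enumerate}
\item[(a)] If $\limsup n\delta\psi(\kappa)/L<1$, then $R_\infty\to1$. If $\liminf n\delta\psi(\kappa)/L>1$, then $R_\infty\to0$. When $\kappa\to0$, the transition is at $s=4$.
\item[(b)] Suppose $\liminf n\delta\psi(\kappa)/L>1$. For $2\epsilon+1<\delta$, we have $R_\epsilon\to0$ if the lower limit of $n\Lambda_\kappa(\delta,2\epsilon+1,\delta)/L$ exceeds one, and $R_\epsilon\to1$ if its upper limit is below one. In particular, the exact localization error is
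\[
\epsilon^*=\frac{\delta}{s-1}\quad\text{if }\kappa\to0,\qquad\qquad \epsilon^*=\frac{L}{2n\beta(\kappa)}\quad\text{if }s\to\infty .
\]
\end{enumerate}
\end{corollary}

\begin{corollary}[Unequal sizes]\label{cor:unequal}\mbox{}
\begin{enumerate}
\item[(a)] If $n_t=t$, then $R_\infty\to0$ if and only if $\kappa\delta\to\infty$.
\item[(b)] Let $n_t=\lceil\log(1+t)\rceil$, $\delta\to\infty$, $\delta=T^{o(1)}$ and $\kappa^2\delta\to d<\infty$. Then $R_\infty\to0$ if $d>4$, and $R_\infty\to1$ if $d<4$.
\item[(c)] Let the $n_t$ be independent Poisson variables with fixed mean $\mu$. Let $\kappa$ be fixed, $\delta/\log T\to\infty$ and $\delta=T^{o(1)}$. Then, with limits taken in probability over the sizes, the exact localization error is
\[
\epsilon^*=\frac{\log T}{2\mu\,(1-\sqrt{1-\kappa^2})}.
\]
\end{enumerate}
\end{corollary}

Poisson sizes appear in the simulations of MYWR but are not covered by their theorem. Since $1-\sqrt{1-\kappa^2}<\beta(\kappa)$, they give a strictly larger error than equal sizes with the same mean.

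\subsection{Comparisons}\label{sec:comp}

For comparable sample sizes, MYWR locate the phase transition between $n\kappa^2\delta\asymp1$ and $n\kappa^2\delta\asymp\log N$. Their lower bounds use one change point. The bounds \eqref{eq:main} close this gap and the corresponding gap for localization, constants included.

For $n_t=1$, \citet{PCV} aggregate local KS tests and obtain a condition of order $\log(T/\delta)$, with a constant that is not claimed to be sharp. \citet{AF} obtain localization bounds without a logarithm under a condition of order $\log T$. Corollary~\ref{cor:equal} shows that a factor $\log(T/\delta)$ is unavoidable for the largest error, uniformly over $\mathcal P(\kappa,\delta)$. Both papers allow each change to have its own spacing, which we do not, and their algorithms are much faster than ours.

For Gaussian means, \citet{JW} find the optimal energy constant $2^{3/2}$ for many evenly spaced changes; see also \citet{DW}. Our constant $4$ for small jumps is what theirs becomes at noise variance $1/4$. For a single change between known distributions, \citet{Yadav} bound the error probability through the Chernoff information, and \citet{HR} obtain confidence sets of optimal order. \citet{FWS} study observation rates that differ across coordinates. We know of no published result giving exact constants over the KS class, or matching bounds for each sequence $(n_t)$.

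Several ingredients of our method are classical. Testing by relative entropy from the empirical law is due to \citet{Hoeffding}, and its relaxation to a neighbourhood of the empirical law to \citet{ZG}. The shift problem is a relative of classification from training samples \citep{Gutman}. Working with all segmentations that pass local tests, and selecting a smallest one as we do next, follows \citet{FMS}.

\subsection{Choice of tuning parameters}

Algorithm~\ref{alg:main} is given the class $\mathcal P(\kappa,\delta)$. However, the true set is accepted with high probability even when it lies outside this class, so the tests for many classes can be imposed together.

\begin{algo}[Unknown $\kappa$ and $\delta$]\label{alg:adapt}\mbox{}\\
\textbf{Input:} the data, a level $\alpha\in(0,1)$, and $\gamma$.
\begin{enumerate}
\item For each integer $l\ge0$ with $\lambda_l=N^{-1/2}(1-\gamma)^{-l}\le1$, let $\delta_l$ be the least $\delta$ for which $C_\gamma Z((1-\gamma)\lambda_l,\delta,\infty)\le\alpha/\{4(l+1)^2\}$. Discard $l$ if there is none.
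\item Retain the sets $B$ that are accepted with parameters $(\lambda_l,\delta_l,\infty)$ for every remaining $l$, and that satisfy
\begin{equation}\label{eq:cusum}
w\bigl(n(s,t],n(t,e]\bigr)^{1/2}\,\bigl\|\widehat F_{(s,t]}-\widehat F_{(t,e]}\bigr\|\le\tau:=\sqrt{\log(4T^2/\alpha)}
\end{equation}
for all $0\le s<t<e\le T$ with $B\cap(s,e)=\emptyset$.
\end{enumerate}
\textbf{Output:} a retained set $\{\hat\eta_1<\dots<\hat\eta_{\widehat K}\}$ of least size (the empty set if none is retained).
\end{algo}

The left side of \eqref{eq:cusum} is the CUSUM KS statistic of MYWR.

\begin{theorem}\label{thm:adapt}
There is a constant $C'_\gamma$, depending only on $\gamma$, with the following property. Suppose that the model lies in $\mathcal P(\kappa,\delta)$ and
\begin{equation}\label{eq:adapt}
C_\gamma'\log^2(e+\kappa^2N)\,Z((1-2\gamma)\kappa,\delta,\infty)\le\alpha .
\end{equation}
Then, with probability at least $1-\alpha$, Algorithm~\ref{alg:adapt} returns $\widehat K=K$, and for every $k$ we have $\ell(\eta_k)<\hat\eta_k<r(\eta_k)$ and
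\begin{equation}\label{eq:local}
\min\bigl\{n(\eta_k-d_k,\eta_k],\ n(\eta_k,\eta_k+d_k]\bigr\}\le8\kappa_k^{-2}\log(4T^2/\alpha),
\end{equation}
where $d_k=\min\{\delta,\min_i|\hat\eta_i-\eta_k|\}$.
\end{theorem}

Above the transition of Corollary~\ref{cor:equal}(a), condition \eqref{eq:adapt} eventually holds for small $\gamma$ and fixed $\alpha$, because $\kappa^2N=sLe^L$.

Theorem~\ref{thm:adapt} also contains the guarantee \eqref{eq:mywr}. Take $\gamma=1/4$ and suppose $n_{\min}\kappa^2\delta\ge C\log(N/\alpha)$ for a large absolute constant $C$. By \eqref{eq:G}, $Z(\kappa/2,\delta,\infty)\le T\exp(-n_{\min}\kappa^2\delta/16)$, so \eqref{eq:adapt} holds. Then \eqref{eq:local} gives $d_k<\delta/2$ for all $k$. Since $\widehat K=K$, the estimate nearest to $\eta_k$ is $\hat\eta_k$, and
\[
|\hat\eta_k-\eta_k|\le\frac{8\log(4T^2/\alpha)}{n_{\min}\,\kappa_k^2}.
\]
We do not claim that Algorithm~\ref{alg:adapt} attains the exact localization error.

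\appendix

\section{Main proof of Theorem~\ref{thm:upper}}\label{app:main}

In this appendix and the next, $E=E_{\kappa',\delta,\epsilon}$ and $Z=Z(\kappa',\delta,\epsilon)$, and $C$ denotes constants depending only on $\gamma$. We may assume $Z<1$. Then $E(t)>0$ on $\mathcal T$, and hence $N_t^\pm>0$. By \eqref{eq:budget},
\begin{equation}\label{eq:strict}
y_j:=(1-\gamma/2)x_j<E(t)\qquad\text{for all }t\in\mathcal T\text{ with }|t-j\delta|<4\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ be the true set of change points. For each $j$, choose a minimizer in \eqref{eq:budget}. As $j$ ranges over one residue class modulo $9$, these minimizers form a $\delta$-spaced set. Therefore $\sum_j\exp\{-x_j/(1+\gamma/2)\}\le9Z$. By Lemma~\ref{lem:conc}, under Assumption~\ref{as:model} alone,
\begin{equation}\label{eq:accept}
\PP\{A\text{ is accepted, with the true distributions as the }G_i\}\ge1-C_\gamma Z .
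\end{equation}
For a model in $\mathcal P(\kappa,\delta)$ these fits are strong, so on this event $A$ is strongly accepted. By Lemma~\ref{lem:count}, all strongly accepted sets then have size $K$. By Lemma~\ref{lem:loc}, $b_k^+-b_k^-\le2\epsilon$. As $b_k^-\le\eta_k\le b_k^+$, we obtain $|\hat\eta_k-\eta_k|\le\epsilon$.
\end{proof}

\section{Auxiliary lemmas and proofs}\label{app:aux}

Let $U_l$, $l\in\mathbb Z$, be independent and uniform on $[0,1]$. For a finite set $I$ of indices, put $D_I(u)=\sum_{l\in I}(\mathbf 1\{U_l\le u\}-u)$. Let $1/\zeta\ge4$ be an integer. For $|I|\le h$, $y>0$ and $0\le\nu\le1-\zeta$, we have
\begin{align}
\PP\{\|D_I\|>y\}&\le2e^{-2y^2/h},\label{eq:dkw}\\
\PP\Bigl\{\max_{i\le h}\|D_{(0,i]}\|>y\Bigr\}&\le3e^{-y^2/h},\label{eq:max}\\
\PP\Bigl\{\sup_{\nu\le u\le\nu+\zeta}|D_I(u)-D_I(\nu)|>y\Bigr\}&\le2e^{-(1-\zeta)^2b_\zeta y^2/h},\qquad b_\zeta=\frac{\log\{(1-\zeta)/\zeta\}}{1-2\zeta}.\label{eq:osc}
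\end{align}
The first is the inequality of \citet{Massart}. It implies $\EE\exp(\|D_I\|^2/h)\le3$, and Doob's inequality then gives the second. For the third, rotation modulo one reduces to $\nu=0$. Apply Doob's inequality to the exponential of the martingale $u\mapsto D_I(u)/(1-u)$, using the bound $\EE e^{\lambda(X-\zeta)}\le e^{\lambda^2/(4b_\zeta)}$ for $X\sim\mathrm{Bernoulli}(\zeta)$ and real $\lambda$ \citep{KS,BK}.

Let $W_I$ be $|I|$ times the relative entropy, with respect to the uniform law, of the histogram of $(U_l)_{l\in I}$ on $1/\zeta$ equal bins. \citet{Agrawal} proved that
\begin{equation}\label{eq:agrawal}
\EE e^{\lambda W_I}\le(1-\lambda)^{-(1/\zeta-1)},\qquad0\le\lambda<1 .
\end{equation}

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{as:model} hold with change point set $A$, with no condition on spacings or jumps. Fix $\kappa,\delta,j$ and $x>0$. With probability at least $1-C\exp\{-x/(1+\gamma/2)\}$, every $A$-chain at $j$ has a fit of cost at most $x$ in which $G_i$ is the true distribution on $c_i$.
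\end{lemma}

\begin{proof}
We may assume $x\ge1$. Number the observations in time order and generate the $l$th as $F^{-1}(U_l)$, where $F$ is its distribution function. A cell with index set $I$, size $m=|I|>0$ and true distribution $F$ has $\widehat F(z)=F(z)+D_I(F(z))/m$.

\medskip\noindent\textbf{Step 1: cores.}
Put $\xi=\gamma/20$ and $M_0=\xi\gamma x/(8\kappa^2)$. For a cell with $m\le M_0$, take $Q=\widehat F$. Its cost is at most $\xi x$.

The closure of any cell contains either a multiple of $\delta$ within $14\delta$ of $j\delta$, or one of the eight points of $A$ nearest to $j\delta$ on either side. Hence its index set has the form $(o-m',o+m'']$ with $m',m''\ge0$, where $o$ ranges over a fixed set of at most $45$ integers.

Suppose $M<m\le2M$, where $M=2^iM_0$ and $i\ge0$. Round $m'$ and $m''$ down to multiples of $\lceil\zeta M\rceil$, and call the resulting interval $J\subset I$ the \emph{core} of the cell. At most $\zeta M$ indices are removed at each end, so $0<|J|\le2M$. For each $i$ there are at most $45(2/\zeta+1)^2$ possible cores.

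\medskip\noindent\textbf{Step 2: oscillations.}
We have $\sigma^2M=2^ic_0x$ with $c_0=2^{-15}\xi\gamma^3$. For each $i$ and each possible core $J$, exclude the following events.
\begin{enumerate}
\item[(i)] Some interval $I'$ of at most $\zeta M$ indices adjoining $J$ has $\|D_{I'}\|>\sigma M/4$.
\item[(ii)] For some bin $[\nu,\nu+\zeta]$ and some $u$ in it, $|D_J(u)-D_J(\nu)|>\sigma M/4$.
\item[(iii)] $i\ge i_0$ and $\|D_J\|>\sigma M/4$.
\end{enumerate}
By \eqref{eq:dkw}--\eqref{eq:osc}, their probabilities are at most
\[
6\exp\Bigl(-\frac{2^ic_0x}{16\zeta}\Bigr),\qquad \frac2\zeta\exp\Bigl(-\frac{(1-\zeta)^2b_\zeta2^ic_0x}{32}\Bigr),\qquad 2\exp\Bigl(-\frac{2^ic_0x}{16}\Bigr).
\]
As $b_\zeta\to\infty$ when $\zeta\to0$, we can choose $\zeta$ and $i_0$, depending only on $\gamma$, so that the three exponents are at least $2^ix$, $2^ix$ and $2^{i-i_0}x$ in absolute value. The total excluded probability is then at most $Ce^{-x}$.

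\medskip\noindent\textbf{Step 3: the fit.}
For a cell with $i\ge i_0$ we have $\|D_I\|\le\sigma m$, so $Q=F$ is allowed and costs nothing.

For a cell with $i<i_0$, let $\overline D_J$ be the linear interpolant of $D_J$ at the bin endpoints. Put $q(u)=u+\overline D_J(u)/m$ and $Q(z)=q(F(z))$. Since (i) and (ii) are excluded, $\|D_I-\overline D_J\|\le\sigma M$, and so $\|Q-\widehat F\|\le\sigma$. The function $q$ is the distribution function of a mixture of the histogram of $J$, with weight $|J|/m$, and the uniform law. Data processing and convexity give $m\KL(Q,F)\le W_J$.

The cores of one chain are disjoint, so their variables $W_J$ are independent. For a fixed family of at most seven disjoint cores, \eqref{eq:agrawal} with $\lambda=1-\xi$ gives
\[
\PP\Bigl\{\sum W_J>(1-7\xi)x\Bigr\}\le\xi^{-7/\zeta}e^{-(1-8\xi)x}\le Ce^{-x/(1+\gamma/2)} .
\]
There are at most $C$ such families with all scales below $i_0$. Outside these events, every chain has cost at most $(1-7\xi)x+7\xi x=x$.
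\end{proof}

The remaining lemmas are deterministic. The first replaces two fits of the same data by binary experiments that share a reference law.

\begin{lemma}\label{lem:bits}
Let $A$ and $B$ be accepted, and consider a sequence that is both an $A$-chain and a $B$-chain at $j$. Mark some interior nodes, each of which belongs to exactly one of the two sets, that set being strongly accepted. Give each cell one binary variable (a \emph{bit}) for each of its marked endpoints. Then there are laws $\mathsf Q_i,\mathsf A_i,\mathsf B_i$ for the bits of $c_i$ with the following properties.
\begin{enumerate}
\item[(a)] At a marked node in $A$, the bits of the two adjacent cells have equal means under $\mathsf B$, and means at least $\kappa'$ apart under $\mathsf A$. At a marked node in $B$, the same holds with $\mathsf A$ and $\mathsf B$ exchanged.
\item[(b)] $\sum_in(c_i)\KL(\mathsf Q_i,\mathsf A_i)\le y_j$ and $\sum_in(c_i)\KL(\mathsf Q_i,\mathsf B_i)\le y_j$.
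\end{enumerate}
The sign of the difference in (a) can be prescribed at each node.
\end{lemma}

\begin{proof}
Take fits $(Q_i^A,G_i^A)$ and $(Q_i^B,G_i^B)$ of cost at most $x_j$, strong whenever the set is strongly accepted. Call a cell \emph{truncated} if its relative entropy exceeds $8\kappa^2/\gamma$ in one of the two fits. At each marked node, choose an open or closed half-line on which the fitted jump is at least $\kappa$. The bit at that node is the indicator of this half-line.

Consider a cell that is not truncated. Let $q^A,q^B,g^A,g^B$ be the laws of its bits under the four fitted distributions. Put $\lambda=\gamma/2$ and $\Delta=(1-\lambda)(q^B-q^A)/\lambda$. Since $\|Q_i^A-Q_i^B\|\le2\sigma$, the signed measure $\Delta$ is at most $1/8$ in absolute value on each atom, and at most $1/16$ on each event $\{\text{bit}=1\}$.

Let $V^B$ be the product law in which a bit at a node of $A$ has mean $1/2$, and a bit at a node of $B$ has mean $1/2-\Delta\{\text{bit}=1\}$. Its atoms are at least $(7/16)^2>1/8$, so $V^A=V^B+\Delta$ is also a probability law. Define
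\begin{gather*}
\mathsf Q_i=(1-\lambda)q^A+\lambda V^A=(1-\lambda)q^B+\lambda V^B,\\
\mathsf A_i=(1-\lambda)g^A+\lambda V^A,\qquad \mathsf B_i=(1-\lambda)g^B+\lambda V^B .
\end{gather*}
By convexity and data processing, $\KL(\mathsf Q_i,\mathsf A_i)\le(1-\lambda)\KL(Q_i^A,G_i^A)$, and likewise for $B$. A bit at a node of $A$ has mean $1/2$ under $V^B$, and a bit at a node of $B$ has mean $1/2$ under $V^A$. So the equalities in (a) hold between untruncated cells, and the differences there are at least $(1-\lambda)(\kappa-4\sigma)\ge\kappa'$.

Now take a marked node next to a truncated cell $c$, choosing one if both neighbours are truncated. Say the node is in $A$. In both adjacent cells, use a fresh bit for this node, independent of the cell's other bit. Put $p_\pm=(1\pm\kappa')/2$. In the cell other than $c$, the fresh bit has mean $p_+$ under all three laws, which does not increase its relative entropies. In $c$ it has mean $p_-$ under $\mathsf A$ and $p_+$ under $\mathsf B$. Under $\mathsf Q$ it has mean $p_+$ if $c$ is truncated in the fit for $A$, and $p_-$ otherwise.

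Only a fit in which $c$ is truncated pays for this bit. It pays $\kl(p_+,p_-)\le2\kappa'^2/(1-\kappa')\le2\kappa^2/\gamma$ per observation. A cell has at most two bits, and $4\kappa^2/\gamma\le(1-\lambda)8\kappa^2/\gamma$, so (b) holds. Finally, complementing both bits at a node reverses the sign there and preserves (a) and (b).
\end{proof}

\begin{lemma}\label{lem:avg}
In the setting of Lemma~\ref{lem:bits}, take two marked nodes from the same set whose four adjacent cells are distinct. At each node, call one adjacent cell inner and the other outer. Suppose that, for some $\rho\in[0,1]$, the inner cells contain $\rho S$ and $(1-\rho)S$ observations, and the corresponding outer cells contain at least $\rho W$ and $(1-\rho)W$. Then $\Gamma_{\kappa'}(W,S)\le y_j$.
\end{lemma}

\begin{proof}
Choose the signs so that the inner cell has the larger mean at both nodes. Under each of the three laws, average the two outer means with weights $\rho$ and $1-\rho$, and average the two inner means in the same way. By Lemma~\ref{lem:bits}(a), the averages are feasible for $\Gamma_{\kappa'}(W,S)$. By joint convexity of $\kl$ and Lemma~\ref{lem:bits}(b), both sums in its definition are at most $y_j$.
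\end{proof}

We next match the points of a $\delta$-spaced set $A$ to those of a set $B$. A point of $A\cap B$ \emph{selects} itself. For $a\in A\setminus B$, let $L_a$ be the window $(\ell(a),a]$, shortened to start at the last point of $B$ in $(\ell(a),a)$ if there is one. Let $R_a$ be $(a,r(a)]$, shortened to end at the first point of $B$ in $(a,r(a))$ if there is one. Consider the fractions
\[
n(L_a)/N_a^-\qquad\text{and}\qquad n(R_a)/N_a^+ .
\]
If at least one window is shortened, the smaller fraction is attained on a shortened side, because the other sides have fraction one. In that case $a$ \emph{selects} the point of $B$ on that side, with ties broken arbitrarily. If $a$ selects a point $b>a$, then
\begin{equation}\label{eq:select}
n(L_a)\ge\frac{n(a,b]}{S}\,N_a^-\qquad\text{for every }S\ge N_a^+ .
\end{equation}
The mirror image holds if it selects a point on its left.

\begin{lemma}\label{lem:count}
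If $A$ is strongly accepted and $B$ is accepted, then every $a\in A$ selects a point of $B\cap(\ell(a),r(a))$, and the selection is strictly increasing. In particular, $|A|\le|B|$.
\end{lemma}

\begin{proof}
Suppose $B$ has no point in $(\ell(a),r(a))$. Then $L_a,R_a$ form a chain at $j=\lfloor a/\delta\rfloor$ for both sets. Lemma~\ref{lem:bits}, with $a$ marked, gives $\Gamma_{\kappa'}(N_a^-,N_a^+)\le y_j$. This contradicts \eqref{eq:strict}.

Let $a<a'$ select $b$ and $b'$. Then $b<a'$ and $b'>a$, and no point of $B$ lies strictly between $a$ and $b$. Hence $b\le b'$.

Suppose $b=b'$. Then $a<b<a'$ and $\delta\le a'-a<2\delta$. Choose $j$ with $j\delta\in[a,a']$. The cells $L_a,(a,b],(b,a'],R_{a'}$ form a chain at $j$ for both sets. Mark $a$ and $a'$, and put
\[
S=n(a,a']\ge\max\{N_a^+,N_{a'}^-\},\qquad \rho=n(a,b]/S,\qquad W=\min\{N_a^-,N_{a'}^+\}.
\]
By \eqref{eq:select} and its mirror image, $n(L_a)\ge\rho W$ and $n(R_{a'})\ge(1-\rho)W$. Lemma~\ref{lem:avg} gives $y_j\ge\Gamma_{\kappa'}(W,S)\ge\min\{E(a),E(a')\}$, which again contradicts \eqref{eq:strict}.
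\end{proof}

\begin{lemma}\label{lem:loc}
If $A=\{a_1<\dots<a_K\}$ and $B=\{b_1<\dots<b_K\}$ are strongly accepted, then $|a_k-b_k|\le2\epsilon$ for all $k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, applied in both directions, $a_i$ and $b_i$ select each other for every $i$. Suppose, without loss of generality, that $a=a_k$ and $b=b_k$ satisfy $b-a>2\epsilon$. Since $b<r(a)$ and $b\le T-\delta$, we have $b-a<\delta$. Put $m=n(a,b]$. Then
\begin{equation}\label{eq:Ea}
E(a)\le\Lambda_{\kappa'}(N_a^-,m,N_b^+).
\end{equation}

\noindent\textbf{Step 1: the chain.}
Start from the cell $(a,b]$. If $B$ has no point in $(\ell(a),a)$, add the cell $(\ell(a),a]$, and put $S=N_a^-$ and $\rho=0$. Otherwise $b'=b_{k-1}$ lies in $(\ell(a),a)$, and it is selected by $a'=a_{k-1}\le\ell(a)$. In that case, add the three cells $L_{a'}$, $(a',b']$ and $(b',a]$, and put
\[
S=n(a',a]\ge\max\{N_{a'}^+,N_a^-\},\qquad\rho=n(a',b']/S .
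\]
By \eqref{eq:select}, $n(L_{a'})\ge\rho N_{a'}^-$.

Do the same to the right of $b$, with $A$ and $B$ exchanged. Either we add $(b,r(b)]$, with $S'=N_b^+$ and $\rho'=0$. Or we add $(b,a'']$, $(a'',b'']$ and $R_{b''}$, where $a''=a_{k+1}$, $b''=b_{k+1}$, and $R_{b''}$ is shortened by the points of $A$. In the second case, $S'=n(b,b'']$ and $\rho'=n(a'',b'']/S'$.

These at most seven cells form a chain at $j=\lfloor a/\delta\rfloor$ for both sets. Mark $a$ and $b$, and also $a'$ and $b''$ when they are present. Since $a-a'<2\delta$ and $b''-b<2\delta$, all marked nodes are at distance less than $4\delta$ from $j\delta$.

\medskip\noindent\textbf{Step 2: the outermost cells are large.}
Suppose that $a'$ is present and $m\ge N_{a'}^-$. Apply Lemma~\ref{lem:avg} at $a'$ and $a$, with outer cells $L_{a'}$ and $(a,b]$, and with $W=N_{a'}^-$. It gives $y_j\ge\Gamma_{\kappa'}(N_{a'}^-,S)\ge E(a')$, contrary to \eqref{eq:strict}. So $m<N_{a'}^-$. The same argument applies at $b''$. Hence, whenever these cells are present,
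\begin{equation}\label{eq:outer}
n(L_{a'})\ge\rho m,\qquad n(R_{b''})\ge\rho'm .
\end{equation}

\noindent\textbf{Step 3: a feasible point for the shift program.}
Take the laws of Lemma~\ref{lem:bits}, with the following signs. At $a$ and $a'$, the $\mathsf A$-mean is larger in $(a,b]$ and in $L_{a'}$, respectively. At $b$ and $b''$, the $\mathsf B$-mean is smaller in $(a,b]$ and in $R_{b''}$, respectively. Take different cells to be independent. Using independent coins, define the following variables under each of $\mathsf Q$, $\mathsf A$ and $\mathsf B$.
\begin{itemize}
\item $X^-$ is the bit at $a$ of the cell to the left of $a$, replaced with probability $\rho$ by the bit of $(a',b']$.
\item $(X_1,X_2)$ are the bits of $(a,b]$ at $a$ and $b$. The first is replaced with probability $\rho$ by the bit of $L_{a'}$, and the second with probability $\rho'$ by the bit of $R_{b''}$.
\item $X^+$ is the bit at $b$ of the cell to the right of $b$, replaced with probability $\rho'$ by the bit of $(a'',b'']$.
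\end{itemize}
By Lemma~\ref{lem:bits}(a),
\[
\EE_{\mathsf A}(X_1-X^-)\ge\kappa',\quad \EE_{\mathsf B}X^-=\EE_{\mathsf B}X_1,\qquad
\EE_{\mathsf B}(X^+-X_2)\ge\kappa',\quad \EE_{\mathsf A}X^+=\EE_{\mathsf A}X_2 .
\]
So the laws of $X^-$, $(X_1,X_2)$ and $X^+$ are feasible for $\Lambda_{\kappa'}(S,m,S')$. They are $(q,Q,q')$ under $\mathsf Q$, $(f,G,g_2)$ under $\mathsf A$, and $(h_1,H,f')$ under $\mathsf B$.

Write $d(c)$ for $\KL(\mathsf Q_i,\mathsf A_i)$ in the cell $c=c_i$. By convexity, $S\,\kl(q,f)$ is at most the sum of $n(c)d(c)$ over the cells used in $X^-$. The same holds for $S'\kl(q',g_2)$ and $X^+$. Conditioning on the coins, and using additivity and data processing, we get
\[
m\KL(Q,G)\le m\,d((a,b])+\rho m\,d(L_{a'})+\rho'm\,d(R_{b''}),
\]
where the terms for absent cells are omitted. By \eqref{eq:outer}, the first sum in the definition of $\Lambda$ is at most $\sum_cn(c)d(c)\le y_j$. The second sum is bounded in the same way, with $\mathsf B$ in place of $\mathsf A$. Thus $\Lambda_{\kappa'}(S,m,S')\le y_j$. As $S\ge N_a^-$ and $S'\ge N_b^+$, this contradicts \eqref{eq:Ea} and \eqref{eq:strict}.
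\end{proof}

\section{Proofs of Section~\ref{sec:phase}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, $E$ and $Z$ are evaluated at $(1+\gamma)\kappa$. Constants depend only on $\gamma$.

\medskip\noindent\textbf{Step 1: two hypotheses near $t$.}
Fix $t\in\mathcal T$, and take a minimizer of a program that attains $E(t)$. Replace each law $V$ in it by $(V+\gamma\,\mathrm{Uniform})/(1+\gamma)$. The constraints now hold with $\kappa$, all atoms are at least $\gamma/8$, and both sums are at most $D=E(t)/(1+\gamma)$.

Suppose the program is a deletion. On $(\ell(t),r(t)]$, let the observations be $\mathrm{Bernoulli}(h)$ under $P_0$. Under $P_1$, let them be $\mathrm{Bernoulli}(f)$ up to time $t$ and $\mathrm{Bernoulli}(g)$ afterwards. A reference law $P_*$ uses $q$ and $q'$.

Suppose the program is a shift from $t$ to $u$. Order the four points of $\{0,1\}^2$ by decreasing ratio $G/H$, and spread the $i$th uniformly over the real interval $(i-1,i]$. This gives continuous distribution functions $\bar Q,\bar G,\bar H$. Choose $z_1,z_2$ with $\bar H(z_1)=h_1$ and $\bar G(z_2)=g_2$. By the Neyman--Pearson lemma, $\bar G(z_1)\ge g_1$ and $\bar H(z_2)\le h_2$.

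Let $\bar H^{[p]}$ be $\bar H$ rescaled on each side of $z_1$ so that $(-\infty,z_1]$ has mass $p$. Define $\bar G^{[p]}$ likewise, using $z_2$. Assign distributions as follows:
\[
\begin{array}{c|ccc}
&(\ell(t),t]&(t,u]&(u,r(u)]\\\hline
P_0&\bar H^{[f]}&\bar G&\bar G\\
P_1&\bar H&\bar H&\bar G^{[f']}\\
P_*&\bar H^{[q]}&\bar Q&\bar G^{[q']}
\end{array}
\]
Then $P_0$ has a jump of at least $g_1-f\ge\kappa$ at $t$, and $P_1$ has a jump of at least $f'-h_2\ge\kappa$ at $u$.

In both cases, $\KL(P_*,P_0)$ and $\KL(P_*,P_1)$ are the two sums in the program. The likelihood ratio of a single observation lies in $[\gamma/8,8/\gamma]$, and $x\log^2x\le C(x\log x-x+1)$ on this interval. So, under $P_*$, each $\log(dP_*/dP_i)$ has mean at most $D$ and variance at most $CD$. By Chebyshev's inequality, with $P_*$-probability at least $1/2$ both are at most $D+2\sqrt{CD}\le E(t)+C/\gamma$. The Bayes error under equal prior weights therefore satisfies
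\[
e_t=\tfrac12\int\min(dP_0,dP_1)\ge c\,e^{-E(t)} .
\]

\noindent\textbf{Step 2: independent copies.}
Take a maximizer in \eqref{eq:Z}. Divide it into six classes by taking every sixth point, and divide each class into deletions and shifts. One of the resulting twelve sets, say $A'$, has $\sum_{t\in A'}e^{-E(t)}\ge Z/12$.

The construction for $t$ occupies a time interval inside $(t-2\delta,t+3\delta)$. For $t\in A'$, these intervals are more than $\delta$ apart. Each of them either reaches a given end of $(0,T]$ or stays at least $\delta$ away from it. Outside them, let all observations equal $5$. Inside each, choose $P_0$ or $P_1$ by an independent fair bit $\omega_t$. Every resulting model lies in $\mathcal P(\kappa,\delta)$. Given the data, the bits are independent, with posterior means $p_t$, and the variables $p_t$ are themselves independent. Put $\Sigma=\sum_{t\in A'}e_t\ge cZ/12$.

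Suppose $A'$ consists of shifts. Then the index of each change point does not depend on the bits. Since $u-t>2\epsilon$, a successful estimator determines all the bits. This has probability at most $\prod_t(1-e_t)\le(1+\Sigma)^{-1/2}$.

Suppose $A'$ consists of deletions. Then $K$ is a constant plus $\sum_t\omega_t$. We use Fourier inversion for the posterior law of this sum, together with
\[
|1-p+pe^{i\vartheta}|\le1-p(1-p)(1-\cos\vartheta),\qquad \EE\,p_t(1-p_t)\ge e_t/2 .
\]
This gives
\[
\PP\{\widehat K=K\}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\Sigma(1-\cos\vartheta)/2}\,d\vartheta\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{1+\Sigma(1-\cos\vartheta)/2}=(1+\Sigma)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
When $v=v'$, the deletion program is invariant under $(q,q',f,g,h)\mapsto(1-q',1-q,1-g,1-f,1-h)$. By convexity we may take $h=1/2$, $q=1-q'$ and $f=1-g$, with $g\ge(1+\kappa)/2$. The best choice is then $g=(1+\kappa)/2$, with $q'$ equalizing the two sums. This value of $q'$ is $q_\kappa$.

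\emph{Lower bounds.} Let $\angle(f,h)=|\arcsin\sqrt f-\arcsin\sqrt h|$, $\phi=-\log\cos$ and $\theta=\arcsin\kappa$. Jensen's inequality gives $\kl(q,f)+\kl(q,h)\ge2\phi(\angle(f,h))$. Also $|f-g|\le\sin\angle(f,g)$. Average the two sums in each program and use the triangle inequality for $\angle$. For $\Lambda$, first reduce the middle term to the coordinate $i$ with the larger $\angle(g_i,h_i)$. We obtain
\[
\Gamma_\kappa\ge\min_{0\le x\le\theta}\{v\phi(\theta-x)+v'\phi(x)\},\qquad
\Lambda_\kappa\ge\min_{0\le x\le\theta}\{m\phi(\theta-x)+(v+v')\phi(x)\}.
\]
Now $\phi(x)\ge x^2/2$ and $\theta\ge\kappa$ give the lower bounds in \eqref{eq:G} and \eqref{eq:L1}. For \eqref{eq:L2}, use also $\phi(\theta-x)\ge\beta(\kappa)-x\tan\theta$.

\emph{Upper bounds.} If $p$ and $q$ lie within $d<1/2$ of $1/2$, Taylor's formula gives $\kl(q,p)\le2(q-p)^2/(1-4d^2)$. In each choice below, $q,Q,q'$ are the midpoints of the two laws with which they are compared. For \eqref{eq:G}, take $f=(1-\kappa)/2$, $g=(1+\kappa)/2$ and $h=(vf+v'g)/(v+v')$. For $\Lambda$, let the two coordinates coincide, and take
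\[
g_i=(1+x)/2,\qquad h_i=(1-x)/2,\qquad f=g_1-\kappa,\qquad f'=h_2+\kappa .
\]
The choice $x=\kappa(v+v')/(m+v+v')$ gives \eqref{eq:L1}. The choice $x=\kappa$ gives \eqref{eq:L2}, since $\kl(1/2,(1\pm\kappa)/2)=\beta(\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Let $E_*=n\min\{\delta\psi(\kappa),\Lambda_\kappa(\delta,2\epsilon+1,\delta)\}$, omitting the second term if $2\epsilon+1\ge\delta$. Then $E(t)\ge E_*$, with equality for $2\delta\le t\le T-3\delta$. Hence $Z\asymp e^{L-E_*}$.

Both terms are convex and nondecreasing in $\kappa$. By Lemma~\ref{lem:exp}, they are of order $\kappa^2\delta$ and $\kappa^2(2\epsilon+1)$, uniformly for $\kappa$ bounded away from one. Convexity then shows that replacing $\kappa$ by $(1\pm\gamma)\kappa$ changes each by a factor $1+O(\gamma)$. Taking $\gamma$ small in \eqref{eq:main} proves (a) and the first claim of (b). The constant $4$ comes from \eqref{eq:G}.

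Write $x=\epsilon+1/2$. If $\kappa\to0$, then \eqref{eq:L1} gives $n\Lambda_\kappa(\delta,2x,\delta)/L\sim sx/(x+\delta)$. At $x=(1\pm c)\delta/(s-1)$, the last expression equals $s(1\pm c)/(s\pm c)$. This is bounded away from one, since eventually $s>4$. If $s\to\infty$, then \eqref{eq:L2} gives $\Lambda_\kappa(\delta,2x,\delta)\sim2x\beta(\kappa)$ for $x=O(\epsilon^*)=o(\delta)$. In both cases $2\epsilon^*<\delta$ eventually, and monotonicity in $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unequal}]
We apply \eqref{eq:main} with $\gamma$ small. Note that the $i$th point $t$ of a $\delta$-spaced set satisfies $t\ge i\delta$.

(a) At this point $N_t^\pm\ge i\delta^2/2$, while $N_\delta^-\le\delta^2$. By \eqref{eq:G}, $e^{-C\kappa^2\delta^2}\le Z\le\sum_{i\ge1}e^{-ci\kappa^2\delta^2}$.

(b) We have $N_t^\pm\ge\delta(\log t-1)$ on $\mathcal T$, and $N_t^\pm\le(1+o(1))\delta\log T$ for $2\delta\le t\le T-2\delta$. If $d>4$, then \eqref{eq:G} gives $Z\le\sum_i(i\delta)^{-1-c}\to0$. If $d<4$, it gives $Z\gtrsim(T/\delta)T^{-1+c}\to\infty$.

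(c) By monotonicity we may take $\epsilon\sim(1\pm c)\epsilon^*$ with $0<c<1$. Put $m_t=n(t,t+2\epsilon+1]$. For $0<\lambda<1$,
\begin{equation}\label{eq:pois}
\EE e^{-\beta(\lambda)m_t}=\exp\bigl\{-(2\epsilon+1)\mu(1-\sqrt{1-\lambda^2})\bigr\}.
\end{equation}
With probability tending to one, all $N_t^\pm$ are at least $\mu\delta/2$ and $\max_tm_t=O(\log T)$. Then \eqref{eq:G} and \eqref{eq:L2} give
\[
Z(\lambda,\delta,\epsilon)\le o(1)+T^{o(1)}\sum_te^{-\beta(\lambda)m_t}.
\]
For the plus sign, take $\lambda=(1-\gamma)\kappa$. By \eqref{eq:pois}, the sum has mean at most $T^{-c'}$ for some $c'>0$.

For the minus sign, take $\lambda=(1+\gamma)\kappa$. By \eqref{eq:L2}, $Z(\lambda,\delta,\epsilon)\ge\sum_{1\le i\le T/\delta-2}e^{-\beta(\lambda)m_{i\delta}}$. The terms are independent and lie in $[0,1]$, and by \eqref{eq:pois} the sum of their means diverges. So the sum diverges in probability.
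\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
Let $A$ be the true set. The bound \eqref{eq:accept} needs only Assumption~\ref{as:model}. So $A$ is accepted for all remaining $l$, except with probability at most $\sum_l\alpha/\{4(l+1)^2\}<\alpha/2$.

By \eqref{eq:dkw}, except with probability at most $\alpha/2$, every interval $c$ on which the distribution is a constant $F$ satisfies $2n(c)\|\widehat F_c-F\|^2\le\tau^2$. Note that $w(v,v')^{1/2}\{(2v)^{-1/2}+(2v')^{-1/2}\}\le1$. Hence, for two adjacent such intervals, the left side of \eqref{eq:cusum} is within $\tau$ of its population value. We work on the intersection of these two events. There $A$ is retained, so $\widehat K\le K$.

If $\kappa^2N<1$, then \eqref{eq:G} bounds the value of $Z$ in \eqref{eq:adapt} below by $e^{-1/(4\gamma)}$. This contradicts \eqref{eq:adapt} when $C'_\gamma$ is large. So there is an $l$ with $(1-\gamma)\kappa<\lambda_l\le\kappa$, and it satisfies $l\le\log(\kappa^2N)/(2\gamma)$. Since $(1-\gamma)\lambda_l\ge(1-2\gamma)\kappa$, condition \eqref{eq:adapt} with $C'_\gamma$ large shows that $\delta_l$ exists and $\delta_l\le\delta$.

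The model therefore lies in $\mathcal P(\lambda_l,\delta_l)$, and $A$ is strongly accepted for these parameters. The output is accepted for the same parameters. Lemma~\ref{lem:count} gives $\widehat K\ge K$. Thus $\widehat K=K$, and $\eta_k$ selects $\hat\eta_k$. The windows for $\delta_l$ are contained in those for $\delta$, so $\ell(\eta_k)<\hat\eta_k<r(\eta_k)$.

It remains to prove \eqref{eq:local}. Let $v$ and $v'$ be the two sample sizes there; we may assume that both are positive. The output has no point in $(\eta_k-d_k,\eta_k+d_k)$, so \eqref{eq:cusum} holds on this interval with $t=\eta_k$. The population value is $\kappa_kw(v,v')^{1/2}$, which is therefore at most $2\tau$. Since $w(v,v')\ge\min(v,v')/2$, the claim follows.
\end{proof}

\end{document}
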